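\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\BB{{\mathcal B}}
\def\E{{\mathbb E}\,}
\def\MM{{\mathcal M}}
\def\P{{\mathbb P}}

\title{Extrema of multinomial assignment process:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lifshits and Mordant described, in five sparsity zones, the first order behavior
of extrema of the assignment process built on a uniform multinomial matrix.
We give a short proof of their six theorems under the original assumptions.
It rests on one exponential moment inequality and on one lemma, which finds
a permutation along which the matrix is constant.
\end{abstract}

\section{Introduction and main results}

\subsection{Random assignment problem}

Throw $m\ge 1$ particles independently and uniformly into the cells of an
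$n\times n$ table, and let $X_{ij}$ count the particles in the cell $(i,j)$.
The matrix $X=(X_{ij})$ has the multinomial law $\MM(m,n^2)$. Its
\textit{assignment process} and the extrema of this process are
\[
   S(\sigma):=\sum_{i=1}^n X_{i\sigma(i)}, \qquad
   M^+:=\max_\sigma S(\sigma), \qquad M^-:=\min_\sigma S(\sigma),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,n\}$. The question is
how $\E M^+$ and $\E M^-$ behave for large $n$.

For matrices with i.i.d.\ entries this question has a long history.
Aldous \cite{Aldous} obtained the limit $\pi^2/6$ for the expected minimum in the
standard exponential case, and Mordant and Segers \cite{MS} found the asymptotics
$n\sqrt{2\log n}$ for the expected maximum in the standard Gaussian case. Wide
classes of laws were treated by Lifshits and Tadevosian \cite{LT} and by
Cheng, Liu, Tkocz and Xu \cite{CLTX}.

The multinomial case, where the entries are dependent and their law varies with
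$n$, was studied by Lifshits and Mordant \cite{LM}. Their proof, the only earlier
one known to us, works row by row. Its main line approximates binomial
probabilities by Poissonian ones, evaluates the extrema of an independent sample,
and passes to a multinomial row through negative association \cite{JDP} and a
comparison theorem \cite{CV}. The rows are then assembled by the greedy method,
which requires a further lemma on maxima over random index sets.

In this note we work with the whole matrix at once and need none of these steps.
Beyond elementary probability, we use only Hall's marriage theorem and Stirling's
upper bound for the factorial.

\subsection{A motivating example}

Both ideas of the proof are visible in the coding example of \cite{LM}. Take two
independent uniform words of length $m$ in the letters $1,\dots,n$, and let
$X_{ij}$ count the positions where the first word shows $i$ and the second one
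shows $j$. Then $S(\sigma)$ is the number of positions where the words agree after
the first one is recoded by $\sigma$.

For fixed $\sigma$, the positions agree independently, each with probability $1/n$.
Thus $M^\pm$ are the extrema of $n!$ binomial variables, and Jensen's inequality
bounds $\E M^+$ from above and $\E M^-$ from below.

For the converse bounds, we look for a coding under which \textit{every letter
produces exactly $k$ agreements}. Such a coding shows that $M^-\le nk\le M^+$,
so it serves both extrema. If the length of the words is made Poissonian, the
entries become independent. Hall's theorem then provides the coding, unless the
value $k$ is too rare. The probability of failure is so small that it remains
negligible after conditioning on the length being $m$.

The ingredients are known. For i.i.d.\ symmetric weights, Cheng et al.\
\cite[Section 3.3 and Remark 6]{CLTX} combine an exponential bound over all
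permutations with a perfect matching of large entries; this is the closest
precedent for our scheme. The union bound based on Hall's theorem goes back to
Erd\H{o}s and R\'enyi \cite{ER}, whose result is applied in \cite{LM} to the empty
cells. Jensen's inequality is used in \cite{LM} for single rows. Poissonization
at the cost of a factor $e\sqrt m$ is a textbook device \cite[Section 5.4]{MU}.
Our contribution is to apply these tools to a single level set $\{X_{ij}=k\}$.
The resulting Lemma~\ref{l:level} supplies the permutations needed in
Theorems \ref{t:critical}--\ref{t:Rsparse}; only the choice of $k$ changes.

\subsection{Results}

The six theorems below are those of \cite{LM}; the central one is
Theorem~\ref{t:critical}. Throughout, $m=m_n$ and $n\to\infty$. We put
$p:=n^{-2}$ and describe the zones through the mean value of an entry,
\[
   \lambda:=mp.
\]
We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\ll b_n$ if $a_n/b_n\to 0$.

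\subsubsection*{Quasi-Gaussian zone}

\begin{thm} \label{t:Gauss}
If $\lambda/\log n\to\infty$, then $\E M^+\sim m/n$ and $\E M^-\sim m/n$.
\end{thm}

\subsubsection*{Critical zone}

The function
\[
   h(H):=H\log H-(H-1)
\]
decreases from $1$ to $0$ on $(0,1]$ and increases from $0$ to $\infty$ on
$[1,\infty)$. Hence the equation $c\,h(H)=1$ has exactly one root $H_*>1$ when
$c>0$, and exactly one root $\widetilde H_*\in(0,1)$ when $c>1$.

\begin{thm} \label{t:critical}
If $\lambda/\log n\to c\in(0,\infty)$, then
\[
   \E M^+\sim c\,H_*\, n\log n .
\]
If, in addition, $c>1$, then
\[
   \E M^-\sim c\,\widetilde H_*\, n\log n .
\]
\end{thm}

Below $c=1$ the minimum typically vanishes.

\begin{thm} \label{t:zero}
If $\limsup \lambda/\log n\le c<1$, then $\P(M^-=0)\to 1$.
\end{thm}

A refinement near $c=1$ is mentioned without proof in \cite[Remark 4]{LM};
we do not treat it here.

\subsubsection*{Quasi-Poissonian zone}

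\begin{thm} \label{t:Poisson}
If $n^{-\delta}\ll\lambda\ll\log n$ for every $\delta>0$, then
\[
   \E M^+\sim\frac{n\log n}{\log\left(\frac{\log n}{\lambda}\right)} .
\]
\end{thm}

\subsubsection*{Rather sparse matrices}

\begin{thm} \label{t:Rsparse}
If $\lambda\sim c\,n^{-a}$, where $c>0$ and $\frac1{k+1}<a<\frac1k$ for a
positive integer $k$, then $\E M^+\sim k\,n$.
\end{thm}

\subsubsection*{Very sparse matrices}

\begin{thm} \label{t:Vsparse}
If $1\ll m\ll n$, then $\E M^+\sim m$.
\end{thm}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:Gauss}]
We begin with a bound that holds for all $m$ and $n$. Each $S(\sigma)$ counts the
particles in $n$ given cells, so it has the binomial law $\BB(m,1/n)$. Let $M$ be
either of $M^\pm$, and let $H>0$. Since $H^M$ is one of the positive numbers
$H^{S(\sigma)}$, Jensen's inequality gives
\[
   H^{\E M}\le \E H^M\le\sum_\sigma \E H^{S(\sigma)}
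   = n!\left(1+\frac{H-1}{n}\right)^m\le n^n\, e^{n\lambda(H-1)} .
\]
Take logarithms and divide by $\log H$, minding its sign. With
\[
   F(H):=n\ \frac{\log n+\lambda(H-1)}{\log H},
\]
the result is
\begin{equation} \label{outer}
   \E M^+\le F(H) \quad\textrm{for } H>1, \qquad
   \E M^-\ge F(H) \quad\textrm{for } 0<H<1.
\end{equation}

If $\lambda/\log n\to\infty$, then $F(H)\sim\frac mn\cdot\frac{H-1}{\log H}$ for
every fixed $H\ne1$. The last fraction tends to $1$ as $H\to1$ from either side.
Since $M^-\le M^+$, the theorem follows from \eqref{outer}.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:critical}]
{\bf Upper bound for the maximum and lower bound for the minimum.}
The equation $c\,h(H)=1$ can be written as $1+c(H-1)=c\,H\log H$. At each of its
roots we therefore have $F(H)\sim c\,H\,n\log n$, and the two bounds are
\eqref{outer} with $H=H_*$ and $H=\widetilde H_*$.
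\medskip

{\bf Converse bounds.} We use the following lemma, proved right after the theorem.

\begin{lem} \label{l:level}
Let $\lambda=O(\log n)$, and let $k=k_n\ge0$ be integers such that, for some
fixed $\beta<1$,
\begin{equation} \label{q}
   q:=e^{-\lambda}\,\frac{\lambda^k}{k!}\ge n^{-\beta+o(1)} .
\end{equation}
Then, with probability tending to one, some permutation $\sigma$ satisfies
$X_{i\sigma(i)}=k$ for all $i$. Moreover,
\begin{equation} \label{inner}
   \E M^+\ge nk\,(1-o(1)), \qquad \E M^-\le nk+o(1).
\end{equation}
\end{lem}

Stirling's bound $k!\le e\sqrt k\,(k/e)^k$ shows that, for all $\lambda>0$ and
integers $k\ge1$,
\begin{equation} \label{Stirling}
   e^{-\lambda}\,\frac{\lambda^k}{k!}\ge\frac{e^{-\lambda\,h(k/\lambda)}}{e\sqrt k} .
\end{equation}
Fix any $H>0$ with $\beta:=c\,h(H)<1$, and take
$k:=\lceil H\lambda\rceil\sim c\,H\log n$. The right hand side of
\eqref{Stirling} is then $n^{-\beta+o(1)}$, so Lemma~\ref{l:level} gives
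\[
   \limsup\frac{\E M^-}{n\log n}\le c\,H\le\liminf\frac{\E M^+}{n\log n} .
\]
It remains to let $H\nearrow H_*$ for the maximum and, when $c>1$,
$H\searrow\widetilde H_*$ for the minimum.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:level}]
Call an $n\times n$ matrix \textit{bad} if there is no permutation along which all
its entries equal $k$. By Hall's marriage theorem \cite{Hall}, a bad matrix has,
for some $r\ge1$, a set of $r$ rows whose entries equal to $k$ lie in at most
$r-1$ columns. Hence it has an $r\times s$ submatrix, with $r+s=n+1$, that avoids
the value $k$.

Let $Y$ be an $n\times n$ matrix of independent Poisson variables with mean
$\lambda$. If $r+s=n+1$ and $r\le s$, there are
$\binom nr\binom n{r-1}\le n^{2r}$ submatrices of size $r\times s$, and each of them
avoids $k$ with probability $(1-q)^{rs}\le e^{-qrn/2}$. The case $s\le r$ is
symmetric. Therefore,
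\[
   \P(Y\textrm{ is bad})\le 2\sum_{r\ge1}\left(n^2e^{-nq/2}\right)^r
   \le 4n^2e^{-nq/2}
\]
for large $n$, because $nq\ge n^{1-\beta+o(1)}$.

The sum $T$ of all entries of $Y$ is a Poisson variable with mean $m$, and given
$T=m$ the matrix $Y$ has the law of $X$. By \eqref{Stirling} with both parameters
equal to $m$, we have $\P(T=m)\ge1/(e\sqrt m)$. Thus
\[
   \varepsilon_n:=\P(X\textrm{ is bad})\le\frac{\P(Y\textrm{ is bad})}{\P(T=m)}
   \le 4e\sqrt m\ n^2e^{-nq/2} .
\]
Here $m=O(n^2\log n)$, while $e^{-nq/2}$ decays faster than any power of $n$.
Hence $\varepsilon_n\to0$, and even $m\,\varepsilon_n\to0$.

If $X$ is not bad, then $M^-\le nk\le M^+$, and in any case $0\le M^\pm\le m$.
It follows that $\E M^+\ge nk\,(1-\varepsilon_n)$ and
$\E M^-\le nk+m\,\varepsilon_n$, which is \eqref{inner}.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:zero}]
Apply Lemma~\ref{l:level} with $k=0$, for which $q=e^{-\lambda}\ge n^{-c+o(1)}$.
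\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:Poisson}]
Put $L:=\log\big(\frac{\log n}{\lambda}\big)$. The assumptions imply that
$1\ll L\ll\log n$. Fix $\beta\in(0,1)$.
\medskip

{\bf Upper bound.} For $H:=e^{\beta L}$ we have
$\lambda H=e^{-(1-\beta)L}\log n\ll\log n$. By \eqref{outer},
\[
   \E M^+\le F(H)\sim\frac{n\log n}{\beta L} .
\]

{\bf Lower bound.} Take $k:=\lfloor\beta L^{-1}\log n\rfloor$. Then $k\to\infty$,
and $k!\le k^k\le(\log n)^k$ for large $n$. Hence
\[
   q\ge e^{-\lambda}\left(\frac{\lambda}{\log n}\right)^k
   =e^{-\lambda-kL}\ge n^{-\beta+o(1)} ,
\]
and Lemma~\ref{l:level} gives
\[
   \E M^+\ge\frac{\beta\,n\log n}{L}\,(1-o(1)).
\]
The two bounds meet as $\beta\nearrow1$.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:Rsparse}]
{\bf Upper bound.} As in \cite{LM}, we check that the entries above $k$ contribute
little. Every integer $x\ge0$ satisfies $x\le k+\binom{x}{k+1}$. Counting the
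groups of $k+1$ particles that share a cell, we get
\[
   \E M^+\le kn+\sum_{i,j}\E\binom{X_{ij}}{k+1}
   =kn+n^2\binom{m}{k+1}p^{k+1}\le kn+n^2\lambda^{k+1} .
\]
The last term is $o(n)$ because $a(k+1)>1$.
\medskip

{\bf Lower bound.} Since $q\sim c^kn^{-ak}/k!$, condition \eqref{q} holds with
$\beta=ak<1$, and Lemma~\ref{l:level} gives $\E M^+\ge kn\,(1-o(1))$.
\end{proof}

\begin{rem} {\rm
If $a=1/k$ with an integer $k\ge2$, the upper bound is unchanged and
Lemma~\ref{l:level} applies to the level $k-1$. This recovers the estimate
$k-1-o(1)\le \E M^+/n\le k+o(1)$ noted in \cite{LM} for that case.
}
\end{rem}

\begin{proof}[Proof of Theorem \ref{t:Vsparse}]
Here the argument of \cite{LM} is already short, and we essentially repeat it.
Call a particle \textit{isolated} if no other particle falls in its row or column.
Each particle is isolated with probability at least $1-2m/n$. The isolated
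particles occupy distinct rows and distinct columns, so one permutation collects
them all. Therefore $m\,(1-2m/n)\le\E M^+\le m$, and $m\ll n$ gives the claim.
\end{proof}

\end{document}
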